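# Optimal exponents for epsilon-constraint schemes with a bi-objective solver

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive epsilon-constraint method of Laumanns, Thiele and Zitzler finds the $k$ Pareto-optimal vectors of an $m$-objective problem with $O(k^{m-1})$ single-objective calls, and its authors asked for a linear bound. We study how far the exponent drops when each call solves an $r$-objective subproblem exactly, for $r<m$ objectives of the scheme's choice and under bounds on the others. Problems are finite, $m$ is fixed, the solver is a black box, and only calls are counted. A linear bound is shown to be possible if and only if $m\le 3$ or $r=m-1$. For a bi-objective solver the optimal exponent is $h-1$ if $m=2h\ge4$, and $h-1+1/h$ if $m=2h+1$. A simple scheme attains it up to a polylogarithmic factor, and no scheme does better. Thus four objectives need nearly linearly many calls and five need about $k^{3/2}$, where earlier results give $k^2$. We also determine the exponent whenever $m\ge 3r$, unless $m$ and $r$ are both odd. If only a fixed number $s\ge2$ of objectives is constrained, the grid exponent $s$ can be lowered by only $\Theta(m^{-1/2})$.

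*Keywords:* Multiple objective optimization; Epsilon-constraint method; Generating methods; Lower bounds; Local bounds; Entropy

## 1. Introduction

Generating methods reduce a multiobjective problem to a sequence of problems that an available solver can handle. In the epsilon-constraint method [10], one objective is optimized while the others are bounded. Laumanns, Thiele and Zitzler [14] showed that bounds taken from the solutions found so far yield the whole Pareto front after $O(k^{m-1})$ calls, where $m$ is the number of objectives and $k$ the size of the front. They closed by asking whether the number of calls can be made linear in $k$.

For a single-objective solver this question is well understood. Dächert and Klamroth [6] gave a linear bound for $m=3$. Klamroth, Lacour and Vanderpooten [13] obtained $O(k^{\lfloor m/2\rfloor})$ in general by making one call for each local bound of the front; see also [11]. The exponent is that of the complexity of a union of orthants [2], and the number of local bounds can be this large [12].

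The starting point of [14], however, was that two objectives are easy. A single sweep, in which one bound is tightened step by step, produces a bi-objective front [18], and many problems have dedicated bi-objective algorithms. It is therefore natural to count a whole sweep as one call. More generally, one can allow a solver that handles $r$ objectives under bounds on the other $s=m-r$. Recursive methods [16,17] are built from subproblems of this kind. The grid argument of [14] gives $O(k^{s})$ such calls, and the local bounds give $O(k^{\lfloor m/2\rfloor})$. We know of no better upper bound and of no lower bound for $2\le r\le m-2$.

This paper gives such bounds. We assume a finite problem, a fixed $m$, and an exact solver that is the only source of information. We count calls, not the time spent inside them. With $h=\lfloor m/2\rfloor$, the results are as follows.

- A linear number of calls suffices exactly when $m\le3$ or $r=m-1$. In all other cases $\Omega(k\log k)$ calls are needed (Corollary 1). The hard instance is built from the BBV function, the example problem of [14].
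- For $r=2$ the optimal exponent is $h-1$ for even $m$ and $h-1+1/h$ for odd $m$ (Theorem 3 and Table 1). Theorem 2 extends this to $m\ge 3r$, with a gap left only when $m$ and $r$ are both odd.
- For $s\ge2$ constrained objectives the exponent lies between $s-4s^2/\sqrt m$ and $s-1/(2\sqrt m)$ (Theorem 4). With one free objective, the grid exponent can be roughly halved. With few constraints and many free objectives, it can hardly be improved.

**Table 1.** Exponent of $k$ in the number of bi-objective calls, ignoring logarithmic factors

| $m$ | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|
| Grid argument [14] | 2 | 3 | 4 | 5 | 6 | 7 |
| Local bounds [13] | 2 | 2 | 3 | 3 | 4 | 4 |
| Optimal value | 1 | 3/2 | 2 | 7/3 | 3 | 13/4 |

We reduce the problem to the size of an error-correcting code formed by local bounds, and estimate this size by an entropy argument. A related idea occurs in the volume algorithms of Bringmann [3] and Chan [4], who reach the exponent $m/3$ by treating two-sided orthants as planar staircases. The same exponent appears in our proof.

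## 2. Problem scenario

All objectives are maximized. We write $[m]=\{1,\dots,m\}$, and $y_R$ for the restriction of a vector $y$ to $R\subseteq[m]$. The relation $y>u$ means $y_j>u_j$ for all $j$. Logarithms are binary, $k\ge 2$, and implied constants depend on $m$. Throughout,
$$1\le r<m,\qquad s=m-r,\qquad h=\lfloor m/2\rfloor,\qquad \rho=\lfloor r/2\rfloor .$$

**Definition 1** (*Pareto front*). A problem is a map $f:X\to\mathbb R^m$ with finite image $F$. A vector $y$ *dominates* $y'$ if $y\ge y'$ and $y\ne y'$. The *Pareto front* $F^*$ is the set of nondominated vectors of $F$.

**Definition 2** (*Solver and scheme*). Let $R\subset[m]$ with $|R|=r$. The call $opt(R,\epsilon,\epsilon')$ considers the $x\in X$ with
$$\epsilon_j<f_j(x)\le\epsilon'_j\qquad\text{for all } j\notin R,$$
where infinite bounds are allowed. For each nondominated vector among the resulting $f_R(x)$, it returns one such $x$ attaining it, with lexicographically largest $f(x)$, together with $f(x)$.

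A *scheme* learns about the problem only through such calls. It may be randomized, and must output $F^*$ with probability at least $2/3$ on every problem. We denote by $K_{m,r}(k)$ the infimum, over all schemes, of the worst-case expected number of calls on problems with $|F^*|\le k$.

For $R=\{1\}$ this is the procedure of [14]. If $\epsilon'=\infty$, every returned solution is Pareto-optimal. Indeed, a dominating solution would satisfy the constraints, have the same $f_R$-value and be lexicographically larger.

**Definition 3** (*Local bounds*). Let $P\subset\mathbb R^m$ be finite. A vector $u\in(\mathbb R\cup\{-\infty\})^m$ is *empty* for $P$ if no $p\in P$ satisfies $p>u$. The minimal empty vectors are the *local bounds* of $P$. A set of local bounds is *$r$-separated* if any two of its members differ in more than $r$ coordinates. The largest size of such a set is $\nu_r(P)$.

The following standard facts [13] are obtained by lowering the coordinates of an empty vector one at a time.

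- **(L1)** An empty vector $u$ is a local bound if and only if every $j$ with $u_j>-\infty$ has a *defining point* $p^j\in P$, that is, one with $p^j_j=u_j$ and $p^j_c>u_c$ for all $c\ne j$.
- **(L2)** If no $p\in P$ satisfies $p\ge y$, then $y>u$ for some local bound $u$.

The sets $F$ and $F^*$ have the same empty vectors and hence the same local bounds. Members of an $r$-separated set are determined by any $s$ of their coordinates, so
$$\nu_r(P)\le(|P|+1)^s. \tag{1}$$

## 3. Limits of all parameter variation schemes

We first show that separated local bounds need separate calls, even with two-sided constraints. Hiding a solution behind a local bound is a familiar argument; Ehlers [7] uses it for feasibility queries.

**Proposition 1.** *Let $P\subset\mathbb Z^m$ be finite, and let $U$ be an $r$-separated set of local bounds of $P$ with finite coordinates. Then $K_{m,r}(|P|)\ge|U|/3$.*

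**Proof.** After scaling and translating, all coordinates in $P$ and $U$ are nonnegative even integers. Let
$$F=\{y\in\mathbb Z^m:\ 0\le y\le p\text{ for some }p\in P\}.$$
For $u\in U$ put $z^u=u+(1,\dots,1)$ and $F_u=F\cup\{z^u\}$. Regard these sets as problems with $f$ the identity. The front of $F$ has at most $|P|$ elements. It differs from the front of $F_u$, because $u$ is empty.

Say that a call *detects* $u$ if its answers on $F$ and $F_u$ differ. In that case $z^u$ satisfies the constraints and is returned on $F_u$.

Suppose that a call with free set $R$ detects two members $u,v$ of $U$. They differ in some coordinate $j\notin R$, say $v_j<u_j$. Choose $a\in R$, and obtain $y$ from $z^u$ by decreasing coordinate $j$ by one and increasing coordinate $a$ by one. Then $0\le y\le p^j$ for the defining point $p^j$ of $u$, so $y\in F$. Since $z^v_j\le y_j\le z^u_j$, the vector $y$ satisfies the constraints. But $y_R$ dominates $z^u_R$, so $z^u$ is not returned. Hence a call detects at most one member of $U$.

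Run a scheme on $F$. If no call detects $u$, the run on $F_u$ with the same random choices is identical. The front of $F$ is output with probability at least $2/3$ on $F$ and at most $1/3$ on $F_u$. So each $u$ is detected with probability at least $1/3$, and summing over $U$ gives the claim. □

It remains to construct large separated sets. Our first example uses the correspondence between empty rectangles in the plane and empty orthants in $\mathbb R^4$ (see [9]). It plays the role of a random planar set, which has of order $k\log k$ maximal empty rectangles in expectation [15].

**Example 1.** The function BBV of [14] maps $x\in\{0,1\}^n$ to
$$g_1(x)=\sum_{i=1}^n2^{n-i}x_i,\qquad g_2(x)=\sum_{i=1}^n2^{i-1}(1-x_i).$$
Let $m\ge4$ and let $\chi:\{0,1\}^n\to\{0,\dots,m\}$ be a colouring. For each $x$ with $\chi(x)\ne0$, the set $P_\chi$ contains the point
$$p(x)=\big(g_1(x),-g_1(x),g_2(x),-g_2(x),p_5(x),\dots,p_m(x)\big),$$
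where $p_c(x)=g_1(x)$ if $\chi(x)=c$, and $p_c(x)=2^n$ otherwise.

**Proposition 2.** *If $m\ge4$ and $r\le m-2$, then $K_{m,r}(k)=\Omega(k\log k)$.*

**Proof.** Fix distinct binary words $\omega_1,\dots,\omega_m$ of length $w=m+4$ with the following properties:

- $\omega_1$ begins with $00$, $\omega_2$ begins with $11$, and all others begin with $01$;
- $\omega_3$ ends with $11$, $\omega_4$ ends with $00$, and all others end with $01$.

A *frame* is a pair $(\sigma,\sigma')$ of words of total length $n-w$. There are $(n-w+1)2^{n-w}$ frames. Call a frame *good* if $\chi(\sigma\omega_j\sigma')=j$ for all $j$ and all other words $\sigma\omega\sigma'$ have colour $0$. Under a uniformly random colouring this has probability $(m+1)^{-2^w}$, which does not depend on $n$. So some $\chi$ has $\Omega(n2^n)$ good frames.

For a good frame put $p^j=p(\sigma\omega_j\sigma')$ and $u_j=p^j_j$. Among the $m$ words $\sigma\omega_j\sigma'$, the function $g_1$ has its unique minimum at $j=1$ and its unique maximum at $j=2$. For $g_2$ the same holds at $j=3$ and $j=4$. Together with the definition of $p_5,\dots,p_m$, this gives $p^j_c>u_c$ for all $c\neq j$.

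Suppose that $p(x)>u$. Then $g_1(x)$ lies between the values of two words with prefix $\sigma$, so $x$ has prefix $\sigma$. Likewise, $g_2$ shows that $x$ has suffix $\sigma'$. Hence $p(x)=p^j$ for some $j$, which contradicts $p(x)_j>u_j$. By (L1), $u$ is a local bound.

Since $g_1$ and $g_2$ are injective, $u_j$ determines the word $\sigma\omega_j\sigma'$. For $i\ne j$, the first position in which $\sigma\omega_i\sigma'$ and $\sigma\omega_j\sigma'$ differ determines the length of $\sigma$. So any two coordinates of $u$ determine the frame, and the local bounds of the good frames are $(m-2)$-separated. Apply Proposition 1 with $n=\lfloor\log k\rfloor$. □

The second example is a family of constructions. It extends the product of planar staircases that is used to produce many local bounds [12].

**Example 2.** Let $d\le m/2$ and $G=\{1,\dots,N\}^d$. For $x\in G$ let
$$g(x)=(x_1,-x_1,\dots,x_d,-x_d,0,\dots,0)\in\mathbb Z^m .$$
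Let $\Pi_1,\dots,\Pi_m$ be partitions of $G$ into at most $A$ boxes each, where a box is a product of integer intervals. Assume that $g_j$ is constant on every box of $\Pi_j$. Give the boxes $Q$ of each partition distinct numbers $\iota(Q)\in\{0,\dots,A-1\}$. For $j\in[m]$ and $Q\in\Pi_j$ define a point $p(j,Q)$ by
$$p(j,Q)_c=(A+1)\max_{x\in Q}g_c(x)+\begin{cases}\iota(Q)&\text{if }c=j,\\ A&\text{if }c\ne j.\end{cases}$$

**Proposition 3.** *Suppose that boxes taken from $s$ different partitions, one from each, never have more than $M$ common points. Then $K_{m,r}(mA)=\Omega(N^d/M)$.*

**Proof.** For $x\in G$ let $Q_j(x)$ be the box of $\Pi_j$ containing $x$, and define
$$u(x)_j=(A+1)g_j(x)+\iota(Q_j(x)).$$
The point $p(j,Q_j(x))$ equals $u(x)$ in coordinate $j$ and exceeds it in all others.

Suppose that $p(j,Q)>u(x)$. Then $\max_Qg_c\ge g_c(x)$ for all $c$. Since $Q$ is a box, this means $x\in Q$. Hence $p(j,Q)_j=u(x)_j$, a contradiction. So every $u(x)$ is a local bound of our set of at most $mA$ points.

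We have $u(x)_j=u(y)_j$ only if $x$ and $y$ lie in the same box of $\Pi_j$. For each $x$, there are therefore at most $\binom mrM$ points $y$ for which $u(y)$ differs from $u(x)$ in at most $r$ coordinates. A greedy choice gives an $r$-separated set of size at least $N^d/(\binom mrM)$, and Proposition 1 applies. □

**Proposition 4.** *The following lower bounds hold.*

(a) *$K_{m,r}(k)=\Omega(k^{h-\rho})$.*

(b) *If $m$ is odd and $r$ is even, then $K_{m,r}(k)=\Omega(k^{h-\rho+\rho/h})$.*

(c) *If $s\ge 2$, then $K_{m,r}(k)=\Omega(k^{s-4s^2/\sqrt m})$.*

**Proof.** In each case we take the largest admissible $N$ with $mA\le k$.

(a) Let $d=h$, and let $\Pi_j$ consist of the level sets of $g_j$. Then $A=N$. Each variable is fixed by two partitions, so omitting $r$ partitions leaves at most $\rho$ variables free. Thus we can take $M=N^\rho$.

(b) Proceed as in (a) with $N=n^h$, but let $\Pi_m$ consist of $n^h$ cubes of side $n^{h-1}$. Again $A=N$. If $\Pi_m$ is not omitted, at most $\rho$ variables are free, each within an interval of $n^{h-1}$ values. If $\Pi_m$ is omitted, at most $\rho-1$ variables are free. As $\rho\le h$, we have $N^{\rho-1}\le n^{(h-1)\rho}$. Hence $M=n^{(h-1)\rho}$ covers both cases, and $N^h/M=N^{h-\rho+\rho/h}$.

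(c) For $m<16$ the exponent is negative, so let $m\ge16$. Choose a prime $q$ with $\sqrt m\le q\le2\sqrt m$, and put $\ell=\lfloor m/(2q)\rfloor$. Then $\ell\ge\sqrt m/8$ and $2\ell\le q$.

Index $d=\ell q$ variables by $\{0,\dots,\ell-1\}\times\mathbb Z_q$. A pair $(\mu,\mu')\in\mathbb Z_q^2$ defines the *line* $\{(a,\mu a+\mu'):0\le a<\ell\}$ of slope $\mu$. Lines with different parameters share at most one variable.

To the two coordinates $j$ that belong to the variable $(a,y)$, assign the lines through $(a,y)$ with slopes $2a$ and $2a+1$. All these parameter pairs are different. Since $q^2\ge m$, the remaining coordinates can be given unused pairs. Let the boxes of $\Pi_j$ be obtained by fixing all variables on the line of $j$.

Then $A=N^\ell$, and any $s$ lines contain at least $s\ell-\binom s2$ variables. Proposition 3 gives the exponent $s-\binom s2/\ell\ge s-4s^2/\sqrt m$. □

## 4. A new, adaptive scheme for $r$-objective solvers

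The scheme does not decide in advance which objectives to leave free. It selects a local bound that has not been settled and tries every choice of $R$ there. This is the familiar rule for covering problems in which each element lies in few sets [1].

> **Algorithm 1.** Adaptive epsilon-constraint method with an $r$-objective solver
>
> 1: $P:=\emptyset$; $U:=\emptyset$
>
> 2: **while** $P$ has a local bound $u$ that differs from every member of $U$ in more than $r$ coordinates **do**
>
> 3: &emsp; call $opt(R,u,\infty)$ for all $R\subset[m]$ with $|R|=r$, and let $W$ be the set of returned objective vectors
>
> 4: &emsp; **if** $W\subseteq P$ **then** $U:=U\cup\{u\}$ **else** $P:=P\cup W$
>
> 5: **end while**
>
> **Output:** $P$, with one decision vector for each element

**Theorem 1.** *Algorithm 1 returns $F^*$ after at most $\binom mr\big(|F^*|+\nu_r(F^*)\big)$ calls.*

**Proof.** Only Pareto-optimal vectors enter $P$. Consider an iteration that adds $u$ to $U$, and let $v$ differ from $u$ in at most $r$ coordinates. We claim that if $v$ is empty for the current $P$, then it is empty for $F$.

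Choose $R$ such that $v$ and $u$ agree outside $R$, and suppose that $y\in F$ satisfies $y>v$. Then $y$ is feasible for $opt(R,u,\infty)$, so this call returns a feasible vector $p$ with $p_R\ge y_R$. It follows that $p>v$ and $p\in W\subseteq P$, a contradiction.

For $v=u$, the claim shows that $u$ is empty for $F$. It is minimal with this property because $P\subseteq F$. Hence $U$ is always an $r$-separated set of local bounds of $F^*$. Each iteration enlarges $P$ or $U$, which gives the bound on the number of calls.

At termination, every local bound $v$ of $P$ differs from some $u\in U$ in at most $r$ coordinates. It is empty for all earlier values of $P$, and so, by the claim, for $F$. By (L2), every $y\in F$ satisfies $y\le p$ for some $p\in P$. Thus $P=F^*$. □

**Corollary 1.** *We have $K_{m,r}(k)=O(k)$ if and only if $m\le3$ or $r=m-1$.*

**Proof.** For $r=m-1$ use (1). For $m\le 3$ the total number of local bounds is $O(k)$ [6,13]. Proposition 2 covers all other cases. □

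Varying $R$ is essential. Suppose that a scheme always uses the same set $R$, with $r\le h$, and number the objectives so that $R\subseteq\{1,3,\dots,2h-1\}$. In the construction of Proposition 4(a), any two of the $N^h$ vectors $u(x)$ then differ outside $R$. This is all that the proof of Proposition 1 needs. So such a scheme makes $\Omega(k^h)$ calls, the same order as with a single-objective solver.

## 5. Bounds on the number of calls

By Theorem 1, it remains to bound $\nu_r(P)$ for a set $P$ of at most $k$ points. We assume $m\ge3$ and put $L=\log(k+1)$.

We use Shannon entropy $H$ and Shearer's inequality [5] in the following form. Let $(Y_c)_{c\in I}$ be random variables, and let sets $I_j\subseteq I$ have weights $w_j\ge0$ that cover every $c\in I$ with total weight at least $\kappa$. Then
$$\sum_jw_jH(Y_{I_j})\ge\kappa H(Y_I). \tag{2}$$
This follows by summing the inequalities $H(Y_{I_j})\ge\sum_{c\in I_j}H(Y_c\mid Y_{c'}:c'\in I,\ c'<c)$.

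### 5.1. The structure of local bounds

In each coordinate, replace the values of $P$ by their ranks in $\{1,\dots,k\}$, preserving ties, and replace $-\infty$ by $0$. For each $j$, add a dummy point with value $0$ in coordinate $j$ and $k+1$ elsewhere. Local bounds remain empty, and they now have defining points $p^1,\dots,p^m$ in all coordinates. Fix one choice of these for every local bound. Each $p^j$ takes at most $k+1$ values.

For $\tau\in\{0,\dots,k\}^{[m]\setminus\{j\}}$ let $\varphi_j(\tau)$ be the largest $p_j$ over all points $p$, dummies included, with $p_c>\tau_c$ for all $c\ne j$. This function is nonincreasing. For a local bound $u$,
$$u_j=\varphi_j(\tau)\qquad\text{whenever } u_c\le\tau_c<p^j_c\text{ for all }c\ne j. \tag{3}$$
Here $p^j$ shows that $\varphi_j(\tau)\ge u_j$, and the emptiness of $u$ gives the reverse inequality.

We choose the thresholds $\tau_c$ as in a binary search tree, so that several defining points determine them. For integers $0\le a<a'$ let $\lambda(a,a')$ be the highest binary position in which they differ, counted from $0$. Put
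$$\langle z\rangle_\lambda=2^{\lambda+1}\lfloor z/2^{\lambda+1}\rfloor+2^\lambda-1 .$$
This is nondecreasing in $z$. For $\lambda=\lambda(a,a')$ it has the same value for all $z\in[a,a']$, and that value lies in $[a,a'-1]$.

Given a local bound $u$ and a coordinate $c$, sort the indices $j\ne c$ by increasing $p^j_c$, breaking ties by index. Let $\pi(c)$ and $\pi'(c)$ be the first two, and define
$$T_c=\{c,\pi(c),\pi'(c)\},\qquad\lambda_c=\lambda\big(u_c,p^{\pi'(c)}_c\big),\qquad b_c=\langle u_c\rangle_{\lambda_c}.$$
The *type* of $u$ is $(\pi,\pi',\lambda_1,\dots,\lambda_m)$. There are $O(\log^mk)$ types. Among the local bounds of one type, the following holds.

- **(S1)** The threshold $b_c$ is a nondecreasing function of $u_c$. It is also a function of $p^j$, for each $j\in T_c$.
- **(S2)** We have $u_j=\varphi_j(\tau)$, where $\tau_c=u_c$ if $\pi(c)=j$ and $\tau_c=b_c$ otherwise.

Property (S1) holds because $p^j_c\in[u_c,p^{\pi'(c)}_c]$ for $j\in T_c$. Property (S2) follows from (3), since $u_c\le b_c<p^j_c$ for $j\notin\{c,\pi(c)\}$.

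The map $\pi$ has no fixed point. Its cycles are therefore disjoint sets $Z\subseteq[m]$ of size at least two. Write $b=(b_1,\dots,b_m)$.

**Lemma 1.** *Within a type, $b$ determines $u_j$ for every $j$ that lies on no cycle or on a cycle of odd length. For any cycle $Z$ and any $j\in Z$, the pair $(b,u_j)$ determines $u_Z$.*

**Proof.** By (S2), $u_j$ is determined by $b$ and the $u_c$ with $\pi(c)=j$. The indices on no cycle form an acyclic graph that contains all their preimages, so these coordinates are determined by induction.

Now fix $b$. For $c$ on a cycle, $u_{\pi(c)}$ is a nonincreasing function of $u_c$, which proves the second statement. If $u_c<u'_c$ for two local bounds with the same $b$, going once around an odd cycle gives $u_c\ge u'_c$, which is impossible. □

Let $U$ be a nonempty $r$-separated set of local bounds of one type, and let $u$ be uniformly distributed on $U$. Put
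$$\beta=H(b),\qquad\xi_Z=H(u_Z\mid b).$$
By Lemma 1, $\xi_Z=H(u_j\mid b)\le L$ for every $j\in Z$, and $\xi_Z=0$ for odd cycles.

**Lemma 2.**

(a) *For every family $D$ of cycles of total length at most $r$,*
$$\log|U|\le\beta+\sum_{Z\notin D}\xi_Z .$$

(b) *Suppose that $b_I$ determines $b$ on $U$, and that $S\subseteq[m]$ satisfies $|S\cap T_c|\ge\kappa$ for all $c\in I$. Then*
$$\kappa\beta+\sum_Z|S\cap Z|\,\xi_Z\le|S|\,L .$$

**Proof.** (a) Since $U$ is $r$-separated, the coordinates outside the cycles of $D$ determine $u$. By Lemma 1, these coordinates are determined by $b$ and the $u_Z$ with $Z\notin D$.

(b) Let $I_j=\{c\in I:j\in T_c\}$. By (S1), $p^j$ determines $b_{I_j}$, and it also determines $u_j$. Hence
$$L\ge H(p^j)=H(b_{I_j})+H(p^j\mid b_{I_j})\ge H(b_{I_j})+H(u_j\mid b).$$
Sum over $j\in S$ and apply (2). □

### 5.2. Many constrained objectives

Lemma 2 separates two kinds of information. A threshold is shared by three defining points, and a cycle of length at least three is shared by all of its points. Only the 2-cycles, which correspond to planar staircases, are shared by fewer. These are the cycles that a multiobjective call can remove.

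**Theorem 2.** *Let $r\ge2$ and $h\ge3\rho$; the latter holds whenever $m\ge3r$. Put*
$$\gamma=\begin{cases}h-\rho&\text{if $m$ is even,}\\ h-\rho+\rho/h&\text{if $m$ is odd.}\end{cases}$$
*Algorithm 1 makes $O(k^\gamma\log^mk)$ calls, and $O(k^\gamma)$ calls if $m$ is even and $h>3\rho$. Unless $m$ and $r$ are both odd, $K_{m,r}(k)=\Omega(k^\gamma)$. If both are odd, $K_{m,r}(k)=\Omega(k^{h-\rho})$.*

**Proof.** The lower bounds are Proposition 4(a) and (b). For the first upper bound, it suffices to show $\log|U|\le\gamma L$ within each type.

Let $t\le h$ be the number of 2-cycles, and put
$$\Xi=\sum_{|Z|=2}\xi_Z\le tL,\qquad\beta'=\beta+\sum_{|Z|\ge3}\xi_Z .$$
Lemma 2(b) with $S=I=[m]$ and $\kappa=3$ gives
$$3\beta'+2\Xi\le mL. \tag{4}$$
Let $D$ consist of the $\min(\rho,t)$ two-cycles with the largest $\xi_Z$. They contribute at least $(\rho/h)\Xi$ to $\Xi$. With $\eta=1/3-\rho/h\ge0$, Lemma 2(a) and (4) yield
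$$\log|U|\le\beta'+(1-\rho/h)\,\Xi\le mL/3+\eta\,\Xi. \tag{5}$$
If $m=2h$, the right side is at most $(2h/3+\eta h)L=\gamma L$. If $m=2h+1$ and $t\le h-1$, it is at most $\big((2h+1)/3+\eta(h-1)\big)L=\gamma L$.

There remains the case $m=2h+1$ and $t=h$. Let $I$ be the union of the 2-cycles. The one index $j\notin I$ has no preimage under $\pi$. By (S2) and (S1), $b_I$ determines $u_j$ and hence $b$. Let $S$ contain one index from each 2-cycle. Lemma 2(b) with $\kappa=1$ gives $\beta+\Xi\le hL$. Since $\beta'=\beta$ here, (4) and the first inequality in (5) show that
$$\log|U|\le\frac\rho h(3\beta+2\Xi)+\Big(1-\frac{3\rho}h\Big)(\beta+\Xi)\le\Big(\frac{\rho(2h+1)}h+h-3\rho\Big)L=\gamma L .$$

Finally, let $m=2h$ and $\eta>0$. By (5), the types with $t<h$ contribute $O(k^{\gamma-\eta}\log^mk)=O(k^\gamma)$ in total. Consider a type with $t=h$. Given $b_c$, the coordinate $u_c$ has at most $2^{\lambda_c}$ possible values. So $\xi_Z\le\lambda_c$ for both $c\in Z$, and $\Xi\le\frac12\sum_c\lambda_c$. By (5),
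$$|U|\le2^{mL/3}\prod_{c=1}^m2^{\eta\lambda_c/2}.$$
Summing these geometric series over $0\le\lambda_c\le L$ gives $O(2^{(m/3+\eta h)L})=O(k^\gamma)$. □

### 5.3. The bi-objective solver

For $r=2$, Theorem 2 covers $m\ge6$. Four and five objectives need a further consequence of the monotonicity of $\varphi_j$. Call $c$ *redundant* on a set of local bounds if, on that set, $b_c$ is a function of the other $m-1$ thresholds.

We use the following result of Engel, Mitsis, Pelekis and Reiher [8, Section 2]. A finite subset of $\mathbb Z^n$ that contains no two vectors $y>y'$ can be partitioned into $n$ parts, such that deleting coordinate $i$ is injective on part $i$.

**Lemma 3.** *The local bounds of one type can be partitioned into at most $m^m$ parts, on each of which at least $m/2$ indices are redundant.*

**Proof.** Let $J_j=\{j\}\cup\pi^{-1}(j)$. Suppose that two local bounds $u,u'$ of this type have $b'_c>b_c$ for all $c\in J_j$ and $b'_c=b_c$ for all other $c$. By (S1), $u'_c>u_c$ for all $c\in J_j$. But then (S2) gives $u'_j\le u_j$, a contradiction.

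So for each fixed value of the thresholds outside $J_j$, the quoted result applies to the vectors $b_{J_j}$. (For $|J_j|=1$ it is trivial.) Collecting corresponding parts gives a partition into $|J_j|$ parts, on each of which some $c\in J_j$ is redundant.

Take the common refinement of these partitions over all $j$. On each of its parts, the redundant indices meet all $m$ sets $J_j$. Each index $c$ lies in only two of these sets, namely $J_c$ and $J_{\pi(c)}$. □

**Theorem 3.** *Let $m\ge3$. Put $\gamma=h-1$ if $m$ is even, and $\gamma=h-1+1/h$ if $m$ is odd. Then $K_{m,2}(k)=\Omega(k^\gamma)$, and Algorithm 1 with $r=2$ makes $O(k^\gamma\log^mk)$ calls.*

**Proof.** The lower bound is Proposition 4. The upper bound follows from (1) for $m=3$ and from Theorem 2 for $m\ge6$. For $m=4,5$ it suffices to show $\log|U|\le\gamma L$ for a 2-separated set $U$ inside one part of Lemma 3. Recall that odd cycles have $\xi_Z=0$.

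*Four objectives.* Take a redundant index $c$ and put $I=[4]\setminus\{c\}$. Each of the three triples $T_{c'}$ with $c'\in I$ misses one index, so some $j$ lies in all of them. Lemma 2(b) with $S=\{j\}$ and $\kappa=1$ gives $\beta\le L$, and $\beta+\xi_Z\le L$ if $j$ lies on the cycle $Z$. At most one even cycle avoids $j$, and it has length two. Putting it into $D$ in Lemma 2(a) gives $\log|U|\le L$.

*Five objectives, two even cycles.* We may assume that the cycles are $Z=\{1,2\}$ and $Z'=\{3,4\}$. As in the proof of Theorem 2, $b_I$ determines $b$ for $I=\{1,2,3,4\}$. Choose $S$ as follows.

- If $\{\pi'(1),\pi'(2)\}=Z'$, let $S=\{1,3,4\}$.
- Otherwise, if $\{\pi'(3),\pi'(4)\}=Z$, let $S=\{1,2,3\}$.
- Otherwise there are $a\in Z$ and $a'\in Z'$ with $\pi'(1),\pi'(2)\in\{a',5\}$ and $\pi'(3),\pi'(4)\in\{a,5\}$. Let $S=\{a,a',5\}$.

In each case $S$ meets both cycles, and $|S\cap T_c|\ge2$ for all $c\in I$. Adding Lemma 2(a) for $D=\{Z\}$ and for $D=\{Z'\}$, and then using Lemma 2(b), we get
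$$2\log|U|\le2\beta+\xi_Z+\xi_{Z'}\le3L .$$

*Five objectives, at most one even cycle.* Let $e_c=[5]\setminus T_c$, and let $\Gamma_c$ be the graph on $[5]$ with the edges $e_{c'}$ for $c'\ne c$. We claim that $\Gamma_c$ has an independent set of size three for some redundant $c$.

Suppose that a graph with five vertices and at most four edges has no such set. Its complement is then triangle-free with at least six edges. By Mantel's theorem the complement is $K_{2,3}$, so the graph is a triangle together with a disjoint edge. In such a graph, any three edges determine the fourth.

By Lemma 3 there are three redundant indices $c_1,c_2,c_3$. If $\Gamma_{c_1}$ and $\Gamma_{c_2}$ both have this form, they share three edges, and so $e_{c_1}=e_{c_2}$. Then $\Gamma_{c_3}$ has at most three distinct edges. This proves the claim.

Let $S$ be such an independent set, and put $I=[5]\setminus\{c\}$. Then $|S\cap T_{c'}|\ge2$ for all $c'\in I$, so Lemma 2(b) gives
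$$2\beta+\sum_Z|S\cap Z|\,\xi_Z\le3L .$$
If there is a 4-cycle $Z$, then $|S\cap Z|\ge2$ and $\log|U|\le\beta+\xi_Z\le3L/2$. Otherwise put the 2-cycle, if there is one, into $D$. Then $\log|U|\le\beta\le3L/2$. □

For four objectives, Proposition 2 and Theorem 3 place the number of bi-objective calls between $\Omega(k\log k)$ and $O(k\log^4k)$.

### 5.4. Few constrained objectives

At the other end of the range, the grid bound (1) can always be improved for $s\ge2$, but only slightly when $m$ is large.

**Theorem 4.** *Let $s\ge2$. Then $K_{m,r}(k)=\Omega(k^{s-4s^2/\sqrt m})$, and Algorithm 1 makes $O(k^{s-1/(2\sqrt m)}\log^{m-1}k)$ calls.*

**Proof.** The lower bound is Proposition 4(c). For the upper bound we use different types.

Given a local bound and indices $j\ne c$, let
$$T_{j,c}=\{i\ne j:\ p^i_c\le p^j_c\}.$$
This set contains $c$. Call $c$ *near* for $j$ if $|T_{j,c}|\le\sqrt m$.

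A fixed $c$ is near for at most $\sqrt m$ indices $j$. Indeed, for the one with the largest $p^j_c$, the set $T_{j,c}$ contains $c$ and all the others. By averaging, some $j$ has at most $\sqrt m$ near indices. Classify the local bounds by such a $j$, the sets $T_{j,c}$, and the positions $\lambda_c=\lambda(u_c,p^j_c)$ for $c\ne j$. This gives $O(\log^{m-1}k)$ classes.

Let $u$ be uniform on an $r$-separated set $U$ within one class, and put $z_c=\langle u_c\rangle_{\lambda_c}$ for $c\neq j$. The vector $z$ is a function of $p^j$, so $H(z)\le L$. By (3), $z$ determines $u_j$. For $i\ne j$, the point $p^i$ determines $z_{I_i}$, where $I_i=\{c\ne j:i\in T_{j,c}\}$.

Give each $i\ne j$ the weight $1/\sqrt m$, plus $1$ if $i$ is near for $j$. Every $T_{j,c}$ then has weight at least $1$, and the total weight is at most $2\sqrt m$. By (2), some $i\ne j$ satisfies $H(z_{I_i})\ge H(z)/(2\sqrt m)$. Therefore
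$$H(u_i,u_j)\le H(p^i,z)\le H(p^i)+H(z)-H(z_{I_i})\le\Big(2-\frac1{2\sqrt m}\Big)L .$$
The coordinates $u_i,u_j$ and any $s-2$ others determine $u$. Hence $\log|U|\le\big(s-1/(2\sqrt m)\big)L$, and Theorem 1 completes the proof. □

## 6. Conclusion

We have answered the closing question of [14] for exact black-box solvers of every dimension $r<m$. A linear number of calls is possible only for at most three objectives or for a single constraint. For a bi-objective solver, the optimal exponent is now known for every $m$. It is one less than the single-objective exponent for even $m$, and $1-1/h$ less for $m=2h+1$. This gain requires the scheme to vary which objectives are optimized, as well as the constraint values.

The results also have a geometric form. The local bounds of $k$ points in $\mathbb R^4$ may number $\Theta(k^2)$, but they always lie on $O(k\log^4k)$ axis-parallel planes. The planes through the members of a maximal 2-separated set suffice.

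Several questions remain. Theorem 2 leaves a gap of $\rho/h$ in the exponent when $m$ and $r$ are both odd, and we have not determined the exponent for general $r$ between $m/3$ and $m-2$. The exact power of the logarithm for four objectives is also open. Finally, our bounds count calls to an exact solver. Whether fewer bi-objective calls mean less computing time depends on the solver, and has not been tested here.

## References

[1] R. Bar-Yehuda, S. Even, A linear-time approximation algorithm for the weighted vertex cover problem, Journal of Algorithms 2 (1981) 198–203.

[2] J.-D. Boissonnat, M. Sharir, B. Tagansky, M. Yvinec, Voronoi diagrams in higher dimensions under certain polyhedral distance functions, Discrete & Computational Geometry 19 (1998) 485–519.

[3] K. Bringmann, An improved algorithm for Klee's measure problem on fat boxes, Computational Geometry 45 (2012) 225–233.

[4] T.M. Chan, Klee's measure problem made easy, in: Proceedings of the 54th IEEE Symposium on Foundations of Computer Science, 2013, pp. 410–419.

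[5] F.R.K. Chung, R.L. Graham, P. Frankl, J.B. Shearer, Some intersection theorems for ordered sets and graphs, Journal of Combinatorial Theory, Series A 43 (1986) 23–37.

[6] K. Dächert, K. Klamroth, A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems, Journal of Global Optimization 61 (2015) 643–676.

[7] R. Ehlers, Computing the complete Pareto front, arXiv:1512.05207, 2015.

[8] K. Engel, T. Mitsis, C. Pelekis, C. Reiher, Projection inequalities for antichains, arXiv:1812.06496, 2018.

[9] S. Felsner, Empty rectangles and graph dimension, arXiv:math/0601767, 2006.

[10] Y. Haimes, L. Lasdon, D. Wismer, On a bicriterion formulation of the problems of integrated system identification and system optimization, IEEE Transactions on Systems, Man, and Cybernetics 1 (1971) 296–297.

[11] M. Joswig, G. Loho, Monomial tropical cones for multicriteria optimization, SIAM Journal on Discrete Mathematics 34 (2020) 1172–1191.

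[12] H. Kaplan, N. Rubin, M. Sharir, E. Verbin, Efficient colored orthogonal range counting, SIAM Journal on Computing 38 (2008) 982–1011.

[13] K. Klamroth, R. Lacour, D. Vanderpooten, On the representation of the search region in multi-objective optimization, European Journal of Operational Research 245 (2015) 767–778.

[14] M. Laumanns, L. Thiele, E. Zitzler, An efficient, adaptive parameter variation scheme for metaheuristics based on the epsilon-constraint method, European Journal of Operational Research 169 (2006) 932–942.

[15] A. Naamad, D.T. Lee, W.-L. Hsu, On the maximum empty rectangle problem, Discrete Applied Mathematics 8 (1984) 267–277.

[16] M. Özlen, M. Azizoğlu, Multi-objective integer programming: A general approach for generating all non-dominated solutions, European Journal of Operational Research 199 (2009) 25–35.

[17] M. Ozlen, B.A. Burton, C.A.G. MacRae, Multi-objective integer programming: An improved recursive algorithm, Journal of Optimization Theory and Applications 160 (2014) 470–482.

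[18] V. Srinivasan, G.L. Thompson, Algorithms for minimizing total cost, bottleneck time and bottleneck shipment in transportation problems, Naval Research Logistics Quarterly 23 (1976) 567–598.
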